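# The Price of the Density Ratio in Online Classification with a Costly Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that pays an expert for the labels it cannot infer should stay cheap when its queries are unevenly distributed. For convex classes in dimension $d\ge2$ and a query density between $c$ and $C$, Réveillard, Saketos, Proutiere and Combes bounded the regret of their Conservative Hull-based Classifier (CHC) by a multiple of $\rho\log^dT$, where $\rho=C/c$. They conjectured that the factor $\rho$ can be removed. We disprove this conjecture and find the correct factor. On every convex partition it is $\rho^{(d-1)/(d+1)}/\log(e\rho)$, up to constants depending only on $d$, and the worst density can be smooth away from the vertices of the classes. For the most favorable density the factor is $1/\log^{d-1}(e\rho)$. Under continuity at the vertices we prove the conjecture, with the exact constant, on the cube and on the sphere. Finally, no algorithm avoids a polynomial dependence on $\rho$: the minimax regret is $\min\{\sqrt T,\rho^{(d-1)/(2d)}\}$ up to logarithmic factors in $T$.

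---

A support system that starts without labeled data has to pass its first questions to a human. It can later answer by itself any question whose embedding is surrounded by earlier questions that all received the same answer. CHC (Réveillard et al., 2025) does exactly this. In dimension one, its cost is $O(\log T)$ uniformly over atomless query distributions. In higher dimension, the known guarantee is proportional to the ratio $\rho$ between the largest and smallest values of the density, which is enormous for clustered queries. Réveillard et al. conjecture that this factor comes only from their proof, and they leave open whether a density-free bound exists for $d\ge2$. So we ask: *how much does an uneven query distribution really cost?* Our results are the following.

**a. Worst-Case Densities** We determine the largest regret of CHC under a density of ratio $\rho$, jointly in $\rho$, the horizon and the partition. The dependence on $\rho$ can be reduced to $\rho^{(d-1)/(d+1)}/\log(e\rho)$, and no further.

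**b. Favorable and Continuous Densities** We also determine the order of the smallest possible leading constant, which tends to zero as $\rho$ grows. Both extremes require oscillation at a vertex: a density that is continuous at the vertices has exactly the leading constant of the uniform one.

**c. Arbitrary Algorithms** Allowing wrong guesses lowers the exponent of $\rho$ from $\frac{d-1}{d+1}$ to $\frac{d-1}{2d}$. We give an algorithm that attains this exponent without knowing the density, and show that it cannot be improved even when the density is known.

## 1 RELATED WORK

**Hull-based classification.** The model and CHC are due to Réveillard et al. (2025). Their upper bound uses rejection sampling to reduce to uniform points, which costs a factor $\rho$. For continuous densities they also prove a lower bound for CHC that does not involve the density.

**Random polytopes.** Bárány and Buchta (1993) found the asymptotic volume missed by uniform points in a polytope. Besau, Schütt and Werner (2018) showed that a continuous weight does not change the leading term for floating bodies. They suggested that their flag simplices should also apply to random polytopes, and Theorem 3.3 is a result of this kind. Our flag coordinates are a form of those simplices, and our boxes play the role of the Macbeath regions in Bárány and Larman (1988).

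Brunel (2017) bounds the missed mass by $O(n^{-2/(d+1)})$ for bounded densities. Lemma A.2 is his argument with the net size retuned. For general measures, Bárány et al. (2020) and Pafis (2026) compare the missed mass with the mass of the wet part. Those comparisons do not say how large or small either mass can be for a given $\rho$. Mass placed on nested spheres, as in Bárány et al. (2020), is known to make vertex counts irregular. Our construction must also keep the density bounded and use all corners and scales without interference.

**Selective sampling.** Hanneke and Yang (2021) study the distribution-free trade-off between mistakes and label requests. Our minimax lower bound adapts the disjoint-caps example of Dasgupta (2004). The matching algorithm borrows random label requests from label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). It keeps one linear learner per pair of labels, as do Guruganesh et al. (2021).

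## 2 MODEL AND OBJECTIVES

### 2.1 Online Classification Problem

The cube $[0,1]^d$, $d\ge2$, is partitioned into unknown convex polytopes $\mathcal C_1,\dots,\mathcal C_N$ with nonempty interiors, called cells. Queries $q_1,q_2,\dots$ are i.i.d. with unknown law $\mu$, and a query in $\mathcal C_i$ has label $i$.

In each round the agent either calls the expert, learning the label and earning $\alpha$, or guesses without feedback. A correct guess earns $\beta$ and a wrong one earns $\gamma$, where $\gamma\le\alpha<\beta$. The regret of an algorithm $\pi$ after $T$ rounds is
$$R_\pi(T)=(\beta-\alpha)\,\mathbb E[\text{calls}]+(\beta-\gamma)\,\mathbb E[\text{wrong guesses}].$$

### 2.2 Notation and Assumptions

Let $\mathcal M(\rho)$ be the set of distributions with a density $f$ such that $c\le f\le C=\rho c$ for some $c>0$. This is the bounded-density assumption of Réveillard et al.

A flag of a polytope $P$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$. We write $F(P)$ for the number of flags, $|\cdot|$ for volume, and
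$$\Phi=\sum_iF(\mathcal C_i),\qquad a=\frac{d-1}{d+1},\qquad L=\log T\quad(T\ge3).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with everything else fixed.

## 3 ALGORITHMS AND REGRET GUARANTEES

### 3.1 Conservative Hull-Based Classifier (CHC)

CHC answers $i$ if the query lies in the convex hull of the queries that the expert has labeled $i$. If it lies in no hull, CHC calls the expert. The bound to be improved is
$$R_{\rm CHC}(T)\le(1+o(1))\,(\beta-\alpha)\,\rho\,\frac{\Phi}{(d+1)^{d-1}d!}\log^dT.\tag{1}$$

**Worst-Case Densities.** Define
$$\Psi(\rho,T)=\min\left\{T,\ \Phi\,\rho^{a}\log^{d-1}T\left(1+\frac{\log T}{\log(e\rho)}\right)\right\}.$$

**Theorem 3.1.** *Fix any partition.*

*(a) For all $\rho\ge1$, $\mu\in\mathcal M(\rho)$ and $T\ge3$, we have $R_{\rm CHC}(T)\lesssim(\beta-\alpha)\Psi(\rho,T)$.*

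*(b) There is $T_0$, depending only on the partition, such that for all $T\ge T_0$ and $\rho\ge1$, some $\mu\in\mathcal M(\rho)$ gives $R_{\rm CHC}(T)\gtrsim(\beta-\alpha)\Psi(\rho,T)$.*

*(c) For each $\rho\ge1$ there is a single $\mu\in\mathcal M(\rho)$, whose density is $C^\infty$ away from the vertices of the cells, such that*
$$\liminf_{T\to\infty}\frac{R_{\rm CHC}(T)}{\log^dT}\gtrsim(\beta-\alpha)\,\Phi\,\frac{\rho^{(d-1)/(d+1)}}{\log(e\rho)}.$$

Part (c) disproves the conjecture, and part (a) shows that the counterexample has optimal order. Unlike (1), part (a) has no error term depending on the shapes of the cells. Part (b) shows that CHC has linear worst-case regret when $\rho$ is unrestricted.

The proof is in Appendices A.1 and A.2. We divide the cells into boxes, about $\Phi L^d$ of which matter, and show that each causes at most about $\rho^a$ calls. A box can be this expensive only if it is much heavier than the boxes between it and the boundary. A telescoping sum shows that this happens for only about a fraction $1/\log(e\rho)$ of the boxes. For the lower bound, we plant groups of $\rho^a$ dense islands in convex position at that frequency.

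*Remark.* Parts (b) and (c) apply to every algorithm that almost surely never errs on partitions with at most $N+1$ cells. Indeed, a query outside the hull of the earlier queries in its cell can be cut off from them by a rational hyperplane. Giving the piece a new label produces one of countably many alternative partitions, and this one agrees with the past. The algorithm must therefore call the expert. This is the usual argument for perfect selective classification (El-Yaniv and Wiener, 2012).

**Favorable Densities.** Unevenness can also help.

**Theorem 3.2.** *Fix any partition and $\rho\ge1$. Every $\mu\in\mathcal M(\rho)$ satisfies*
$$\liminf_{T\to\infty}\frac{R_{\rm CHC}(T)}{\log^dT}\gtrsim\frac{(\beta-\alpha)\Phi}{\log^{d-1}(e\rho)},$$
*and some $\mu\in\mathcal M(\rho)$ satisfies the reverse inequality with $\limsup$ in place of $\liminf$.*

The proof is in Appendix A.3. In particular, continuity cannot be dropped from the density-free lower bound of Réveillard et al.

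**Continuous Densities.** The conjecture becomes true under a condition at finitely many points.

**Theorem 3.3.** *Let $\mu\in\mathcal M(\rho)$. If the restriction of its density to each cell has a limit at every vertex of that cell, then*
$$R_{\rm CHC}(T)=(1+o(1))\,(\beta-\alpha)\frac{\Phi}{(d+1)^{d-1}d!}\log^dT.$$

**Corollary 3.4.** *Replace the cube by the sphere $\mathcal S^d\subset\mathbb R^{d+1}$, partitioned into spherical polytopes that each lie in an open half-sphere. Then Theorems 3.1(c), 3.2 and 3.3 remain true, and every $\mu\in\mathcal M(\rho)$ satisfies*
$$\limsup_{T\to\infty}\frac{R_{\rm CHC}(T)}{\log^dT}\lesssim(\beta-\alpha)\,\Phi\,\frac{\rho^a}{\log(e\rho)}.$$

Both are proved in Appendix A.4. Thus the projection constant $K$ in the spherical bound of Réveillard et al. is unnecessary, as they expected.

### 3.2 Thinned Hull-Based Classifier (THC)

We now allow mistakes. THC calls the expert on only a fraction $1/\kappa$ of the queries outside the hulls. Used alone, this rule would merely slow CHC down. THC therefore also requests a few labels at full speed, chosen so that the hulls quickly cover almost all the volume.

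For each pair $i<j$ it keeps a convex set $W_{ij}\subset\mathbb R^{d+1}$, initially the unit ball, and sets $W_{ji}=-W_{ij}$. Let $\hat w_{ij}$ be the centroid of $W_{ij}$. Label $i$ *wins* at $x$ if $\hat w_{ij}\cdot(x,1)>0$ for all $j\ne i$.

The algorithm runs in phases. At the start of a phase, it cuts the cube along the hyperplanes $\hat w_{ij}\cdot(x,1)=0$, ignoring zero vectors, and dissects the pieces into simplices. Its $O(L^d)$ *test boxes* are the neighbors of the boxes of height at most $L$ in these simplices, as defined in Appendix A.1.

**Algorithm 1: THC($\kappa$), round $t$**

1. If $q_t$ is the first query of the phase to fall in some test box, call the expert.
2. Otherwise, if $q_t$ is in the hull of label $i$, answer $i$.
3. Otherwise, call the expert with probability $1/\kappa$. If no call is made, guess the winning label, or any label if none wins.
4. After a call that returns $i$, add $q_t$ to the hull of $i$. If $i$ does not win at $q_t$, *update*: intersect each $W_{ij}$ with $\{w:w\cdot(q_t,1)\ge0\}$ and start a new phase.

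**Minimax Regret.** Let $R^*(\rho,T)$ be the minimax regret over partitions with at most $N$ cells and over $\mu\in\mathcal M(\rho)$. Algorithms may randomize, use the whole observed history, and know $N,\rho,T$.

**Theorem 3.5.** *For $N\ge2$, $\rho\ge1$ and $T\ge3$,*
$$(\beta-\alpha)\min\left\{\sqrt T,\rho^{\frac{d-1}{2d}}\right\}\lesssim R^*(\rho,T)\le A\min\left\{\sqrt T,\rho^{\frac{d-1}{2d}}\right\}\log^{2d+2}T,$$
*where $A$ depends only on $d$, $N$ and the rewards. The lower bound holds even for Voronoi partitions and known $\mu$.*

The proof is in Appendix A.5. THC attains the upper bound when $\rho^{(d-1)/(2d)}\le\sqrt T$. The lower bound rules out a density-free polylogarithmic guarantee for every algorithm once $d\ge2$.

## 4 CONCLUSION

Over densities of ratio $\rho$, the leading constant in the regret of CHC ranges from order $\log^{-(d-1)}(e\rho)$ to order $\rho^{(d-1)/(d+1)}/\log(e\rho)$ times its uniform value. It is determined by the behavior of the density at the vertices. For unrestricted algorithms, the optimal exponent of $\rho$ is $(d-1)/(2d)$. We have not determined the power of $\log T$ in Theorem 3.5, nor the dependence of the implicit constants on $d$.

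## A PROOFS OF SECTION 3

The published results (T1)–(T4) that we use are stated in Appendix B.

Let $P$ be a polytope on which the queries have density $f$, with $c\le f\le C=\rho c$ and $\int_Pf\le1$. A query in $P$ is a *record* if it lies outside the hull of all earlier queries in $P$. Let $\operatorname{Rec}_f(T)$ be the expected number of records in $T$ rounds. A query inside a hull would not change it, so the calls of CHC are almost surely the records of the cells. It suffices to count these.

### A.1 Proof of Theorem 3.1(a)

The polytope $P$ can be dissected into at most $F(P)$ simplices whose vertices are vertices of $P$. To do so, dissect the facets inductively and cone from one vertex over the facets that do not contain it. The count follows because $F(P)$ is the sum of the flag numbers of the facets.

**Boxes.** Fix one such simplex $\Delta$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. For $k\in\mathbb Z^{d+1}$, taken modulo $(1,\dots,1)$, define the box
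$$B_k=\{x\in\operatorname{int}\Delta:\ \log(\lambda_j(x)/\lambda_0(x))\in k_j-k_0+[0,1)\ \text{ for }1\le j\le d\}.$$
The boxes partition $\operatorname{int}\Delta$, and on $B_k$ we have
$$|\log(\lambda_j/\lambda_i)-(k_j-k_i)|\le1\quad\text{for all }i,j.\tag{2}$$

A *leader* of $k$ is an index $i$ maximizing $k_i$. The *height* is $h(k)=\sum_j(k_i-k_j)$ for a leader $i$. The *gap* is the difference between the two largest coordinates.

For a leader $i$, (2) gives $\lambda_j\asymp e^{k_j-k_i}$ on $B_k$. In the coordinates $\log(\lambda_j/\lambda_0)$, the volume element is $d!\,|\Delta|\prod_{j=0}^d\lambda_j$. Hence
$$|B_k|\asymp|\Delta|e^{-h(k)}.$$
Bounding the coordinates $\lambda_j$, $j\ne i$, also places $B_k$ in a parallelepiped of volume $\lesssim|B_k|$.

There are $\lesssim(n+1)^{d-1}$ boxes of height $n$. There are $\lesssim(g+1)L^{d-1}$ boxes of height at most $L$ and gap at most $g$.

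Put $b=\lceil2+\log d\rceil$. Say that $B_{k'}$ is *$i$-beyond* $B_k$ if $k'_i-k'_j\ge k_i-k_j+b$ for all $j\ne i$. The *neighbors* of $B_k$ are the $d+1$ boxes $B_{k+be_i}$. The $i$-th neighbor is $i$-beyond $B_k$ and has volume $\asymp|B_k|$.

**Lemma A.1.** *If $z^i$ lies in a box $i$-beyond $B_k$ for each $i=0,\dots,d$, then $B_k\subset\operatorname{conv}(z^0,\dots,z^d)$. Consequently, a halfspace that meets $B_k$ contains one of its neighbors.*

*Proof.* Let $x\in B_k$. Set $E_{ii}=0$ and, for $j\ne i$,
$$E_{ji}=\frac{\lambda_j(z^i)/\lambda_i(z^i)}{\lambda_j(x)/\lambda_i(x)}.$$
By (2), $0\le E_{ji}\le e^{2-b}\le1/d$. So $w\mapsto\mathbf 1-Ew$ maps $[0,1]^{d+1}$ into itself and has a fixed point $w$. The fixed-point equations read
$$\lambda_j(x)=\sum_i\frac{w_i\lambda_i(x)}{\lambda_i(z^i)}\,\lambda_j(z^i).$$
The coefficients are nonnegative, and summing over $j$ shows that they add up to one.

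If a halfspace contains no neighbor, we can choose every $z^i$ outside it. It then misses $B_k$. ∎

**Lemma A.2.** *Let $B$ be a Borel subset of a parallelepiped $\Pi$, and let the query density be at most $C$ on $B$. Let $p_t$ be the probability that $q_t$ lies in $B$ and outside the hull of the earlier queries in $B$. Then $p_t\lesssim(C|\Pi|t)^a/t$.*

*Proof.* After an affine map, $\Pi$ is the unit cube and the density bound is $D=C|\Pi|$. If $Dt\le1$, then $p_t\le D\le(Dt)^a/t$.

Otherwise let $\delta=(Dt)^{-2/(d+1)}$. Enlarge each member of the net in (T1) by $\delta$, and add the empty set. This gives a family $\mathcal U$ with $\log\#\mathcal U\lesssim(Dt)^a$. Every compact convex $G\subset\Pi$ lies in some $U\in\mathcal U$ with $|U\setminus G|\lesssim\delta$.

Let $Y$ be the largest value of $\mu(B\setminus U)$ over those $U\in\mathcal U$ for which $B\setminus U$ contains no earlier query. For $y\le1$, we have $\mathbb P(Y>y)\le\#\mathcal U\,e^{1-ty}$. Hence $\mathbb EY\le(2+\log\#\mathcal U)/t$. Taking $G$ to be the hull of the earlier queries in $B$ gives
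$$p_t\lesssim\mathbb EY+D\delta\lesssim(Dt)^a/t.\qquad∎$$

**Lemma A.3.** *Let $X_k$ be the expected number of records in $B_k$ over all rounds.*

*(i) If each $D_i$ is a nonempty union of boxes $i$-beyond $B_k$, then $X_k\le\sum_{i=0}^d\mu(B_k)/\mu(D_i)$.*

*(ii) $X_k\lesssim\rho^a$.*

*(iii) The expected number of records up to round $T$ in boxes of $\Delta$ of height greater than $L$ is $\lesssim\rho^aL^{d-1}$.*

*Proof.* (i) Let $\sigma$ be the first round by which every $D_i$ has been hit. By Lemma A.1, $B_k$ has no record after $\sigma$. The event $\{\sigma\ge t\}$ is independent of $q_t$, so $X_k\le\mu(B_k)\mathbb E\sigma$. Finally, $\mathbb E\sigma\le\sum_i1/\mu(D_i)$.

(ii) Take the $D_i$ to be the neighbors and put $t_0=\lceil1/(c|B_k|)\rceil$. Then $\mathbb E\sigma\lesssim t_0$ and $C|B_k|t_0\le2\rho$. A record in $B_k$ at a round $t\ge t_0$ requires two independent events:

- $q_t$ lies in $B_k$, outside the hull of those of $q_1,\dots,q_{t_0-1}$ that are in $B_k$;
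- the queries $q_{t_0},\dots,q_{t-1}$ miss some neighbor.

By Lemma A.2,
$$X_k\le\sum_{t<t_0}p_t+p_{t_0}\mathbb E\sigma\lesssim\rho^a.$$

(iii) We have $c|\Delta|\le1$. By Lemma A.2, a box of height $n$ therefore contributes $\lesssim(C|B_k|T)^a\lesssim\rho^ae^{-a(n-L)}$. Multiply by $(n+1)^{d-1}$ and sum over $n>L$. ∎

*Proof of Theorem 3.1(a).* Put $D_i(k)=\bigcup_{m\ge1}B_{k+mbe_i}$ and $r_{k,i}=\mu(B_k)/\mu(D_i(k))$. By Lemma A.3 and the concavity of the logarithm,
$$X_k\lesssim\sum_i\min\{\rho^a,r_{k,i}\}\le\frac{\rho^a}{\log(1+\rho^a)}\sum_i\log(1+r_{k,i}).\tag{3}$$

Fix $i$. Since $1+r_{k,i}=\mu(D_i(k-be_i))/\mu(D_i(k))$, the nonnegative terms $\log(1+r_{k,i})$ telescope along each line $k+\mathbb Zbe_i$. Let $k^*$ be the last index of height at most $L$ on such a line. The sum over its indices of height at most $L$ is at most
$$\log\frac{\mu(\Delta)}{\mu(B_{k^*+be_i})}\lesssim\log(e\rho)+L.$$

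A line is determined by the differences among the coordinates other than $i$, together with a residue modulo $b$. So $\lesssim L^{d-1}$ lines contain an index of height at most $L$. As $\log(1+\rho^a)\asymp\log(e\rho)$, summing (3) gives
$$\sum_{h(k)\le L}X_k\lesssim\rho^aL^{d-1}\left(1+\frac L{\log(e\rho)}\right).$$
Add Lemma A.3(iii) and sum over the at most $\Phi$ simplices. The number of calls is also at most $T$. ∎

### A.2 Proof of Theorem 3.1(b) and (c)

**Lemma A.4.** *Let $\mathbb B$ be the ball with center $\mathbf 1\in\mathbb R^d$ and radius $1/4$. For every integer $M\ge1$ there are closed halfspaces $H_1,\dots,H_M$ with the following properties. The sets $I_l=H_l\cap\mathbb B$, called islands, are pairwise disjoint and have a common volume $\asymp M^{-1/a}$. Every $z\in H_l\cap\mathbb R_+^d$ satisfies $\sum_jz_j\le2d$.*

*Proof.* The unit vectors with all coordinates at least $1/(2\sqrt d)$ form a set with nonempty interior in the sphere. We can therefore choose $M$ of them, $u_1,\dots,u_M$, with pairwise angles greater than $2\varphi$, where $\varphi\asymp M^{-1/(d-1)}$ and $\varphi<1$. Let
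$$H_l=\{z:u_l\cdot(z-\mathbf 1)\le-\tfrac14\cos\varphi\}.$$
The islands are disjoint caps of volume $\asymp\varphi^{d+1}$. For $z\in H_l\cap\mathbb R^d_+$, we have $\sum_jz_j/(2\sqrt d)\le u_l\cdot z\le u_l\cdot\mathbf 1\le\sqrt d$. ∎

**Flag Coordinates.** Take a flag of a cell $P$, put $F_d=P$, and let $g_j$ be the centroid of $F_j$. The *chamber* of the flag is the interior of $\operatorname{conv}(g_0,\dots,g_d)$. These are the open simplices of the barycentric subdivision, so distinct chambers are disjoint.

For $1\le j\le d$, choose an affine function $y_j$ that is nonnegative on $P$ and vanishes on $F_{j-1}$ but not on all of $F_j$. Then $y_j(g_l)=0$ for $l<j$, and $y_j(g_j)>0$. So $y=(y_1,\dots,y_d)$ is an invertible triangular function of the barycentric coordinates attached to $g_1,\dots,g_d$. Rescale $y_d$ so that $y$ preserves volume.

In these coordinates, $P\subset\mathbb R_+^d$. Back substitution shows that, for some $\delta>0$, the chamber contains
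$$\{y:\ 0<y_1\le\delta,\ \ 0<y_{j+1}\le\delta y_j\text{ for }j<d\}.\tag{4}$$

**Sites.** Let $\Lambda=8d$ and $v_n=\Lambda^{-n}$. A *site of level $n$* is a flag of a cell $P$, together with integers $m_1,\dots,m_d$ such that
$$\textstyle\sum_jm_j=n,\qquad m_1\ge\sqrt n,\qquad m_{j+1}\ge m_j+\sqrt n.$$
For large $n$ there are $\asymp\Phi n^{d-1}$ sites of level $n$. For the lower estimate, set $m_0=0$ and choose the first $d-1$ increments $m_j-m_{j-1}$ freely in $[\sqrt n,n/d^2]$.

The local coordinates of a site are $z_j=\Lambda^{m_j}y_j$. Its *core* is $\{z\in[\frac12,\frac32]^d\}$, which has volume $v_n$. Its *cap* is $Q=P\cap\{\sum_jz_j\le2d\}$, and $|Q|\le(2d)^dv_n$. By (4), for each $\eta>0$ and all sufficiently large levels,
$$\{z\in[\eta,2d]^d\}\text{ lies in the chamber of the site.}\tag{5}$$
Fix $n_0$, depending only on the partition, such that for $n\ge n_0$ the count of sites holds and (5) holds with $\eta=\Lambda^{-d}$. At these levels the core lies in the cap.

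**The Islands.** Let $M=\lfloor\rho^a\rfloor$. Let $s$ be the least integer with $\Lambda^s>2(4d\rho)^d$, so that $s\asymp\log(e\rho)$. Take a set $\mathcal N$ of levels, all at least $n_0$ and pairwise at least $s$ apart. At every site with level $n\in\mathcal N$, place the $M$ islands of Lemma A.4 in local coordinates. Each has volume $\asymp v_n/\rho$.

**Lemma A.5.** *Let $Q$ be the cap of a site of level $n\in\mathcal N$. Islands of other sites of level at most $n$ miss $Q$. Islands of level greater than $n$ occupy volume at most $d|Q|/\rho$ in $Q$.*

*Proof.* Only sites of the same cell $P$ matter. Call $x$ *$u$-deep* if it is the center of a symmetric convex subset of $P$ of volume at least $u$. Every closed halfspace containing such a point cuts volume at least $u/2$ from $P$. A point of an island of level $n'$ is $2^{-d}v_{n'}$-deep, since the cube of side $1/2$ around it, in local coordinates, lies in the core.

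*Levels $n'\le n-s$.* Here $2^{-d}v_{n'}/2>(2d)^dv_n\ge|Q|$, so no island point lies in $Q$.

*Level $n$.* Suppose that $x\in Q$ lies in an island of a site with integers $m'_j$. A subset of $\mathbb R_+^d$ that is symmetric about $x$ has volume at most $2^dv_n\prod_jz_j(x)$. Hence $\prod_jz_j(x)\ge4^{-d}$. Since every $z_j(x)\le2d$, every $z_j(x)\ge\Lambda^{-d}$.

By (5), the two sites have the same flag. Now $\Lambda^{m'_j}y_j(x)\ge\frac12$ and $\Lambda^{m_j}y_j(x)\le2d$, which gives $m_j\le m'_j$ for all $j$. The sums are equal, so the sites coincide.

*Levels $n'\ge n+s$.* An island point lies in its own cap, whose volume is less than $\rho^{-d}v_n/2$. It is therefore not $\rho^{-d}v_n$-deep.

Let $x_0$ be the center of the core in $Q$. Every point of $(1-\rho^{-1})Q+\rho^{-1}x_0$ is $\rho^{-d}v_n$-deep: by convexity, $Q$ contains a copy of the core scaled by $1/\rho$ and centered at that point. The rest of $Q$ has volume at most $d|Q|/\rho$. ∎

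In particular, all islands are pairwise disjoint.

**The Density.** Keep any subfamily of the islands. For each kept island $I$, choose a smooth function $0\le\chi_I\le1$ supported in $I$, with integral at least $|I|/2$. Define
$$f=\frac1Z\Big(1+(\rho-1)\sum_I\chi_I\Big),$$
where $Z$ normalizes. Then $\mu\in\mathcal M(\rho)$ and $0\le Z-1\lesssim\sum_Iv_{n(I)}$, where $n(I)$ is the level of $I$.

Let $I$ be a kept island of level $n$ in the cell $P$, with halfspace $H$. Then $H\cap P\subset Q$, and $H$ misses the other islands of the same site. By Lemma A.5,
$$Z\mu(I)\ge\rho|I|/2\gtrsim v_n,\qquad Z\mu(H\cap P)\le|Q|+\rho|I|+d|Q|\lesssim v_n.$$
The probability that the first query in $H\cap P$ arrives by round $T$ and falls in $I$ is
$$\frac{\mu(I)}{\mu(H\cap P)}\Big(1-\big(1-\mu(H\cap P)\big)^T\Big).$$
Such a query is a record. Therefore, provided that $Z\lesssim1$,
$$\mathbb E[\text{calls}]\gtrsim\#\{\text{kept islands with }v_n\ge1/T\}.\tag{6}$$

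*Proof of (c).* Take $\mathcal N=\{n_1,n_1+s,n_1+2s,\dots\}$ and keep every island. For $n_1$ large enough, $\sum_Iv_{n(I)}\le1$. For large $T$, the right side of (6) is $\gtrsim\Phi ML^d/s$, as required.

A cap of level $n$ contains a vertex of its cell and has diameter $O(\Lambda^{-\sqrt n})$. So the islands accumulate only at vertices, and $f$ is smooth elsewhere. ∎

*Proof of (b).* Let $n_*=\lfloor\log_\Lambda T\rfloor$. Let $\mathcal N$ consist of the levels $n_*,n_*-s,\dots$ that are at least $n_*/2$. These are at least $n_0$ when $T\ge T_0$. The number of islands is $\asymp\Phi\rho^aL^{d-1}(1+L/s)$. Keep all of them if there are at most $T$, and keep $T$ of them otherwise.

If $\mathcal N$ has one element, then $\sum_Iv_{n(I)}\le Tv_{n_*}\le\Lambda$. Otherwise $\Lambda^s\le\sqrt T$, so $M\le\rho\le T^{1/4}$. Then $\sum_Iv_{n(I)}\lesssim\Phi L^dT^{-1/4}\le1$ for $T\ge T_0$. In both cases $Z\lesssim1$, and (6) concludes. ∎

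### A.3 Proof of Theorem 3.2

**Lower Bound.** Fix $\mu\in\mathcal M(\rho)$ and a large round $t$. Choose $n$ with $1/(ct)\le v_n<\Lambda/(ct)$, and put $\eta=1/(4\rho\Lambda d(2d)^{d-1})$.

For a site of level $n$, the set $Q^-=Q\cap\{\min_jz_j<\eta\}$ has mass at most $Cd\eta(2d)^{d-1}v_n\le1/(4t)$. The core has mass at least $1/t$. So with probability at least $1-e^{-1}-\frac14>\frac13$, the first $t$ queries hit the core and miss $Q^-$. In that case, a vertex of the cell's hull that minimizes $\sum_jz_j$ lies in $\{z\in[\eta,2d]^d\}$.

A given point lies in this set for $\lesssim\log^{d-1}(e\rho)$ sites of level $n$. Indeed, (5) determines the flag, and each of $m_1,\dots,m_{d-1}$ has $\lesssim\log(e\rho)$ possible values. The total number $V_t$ of hull vertices after $t$ rounds thus satisfies
$$\mathbb EV_t\gtrsim\Phi\,\frac{\log^{d-1}t}{\log^{d-1}(e\rho)}$$
for large $t$. By exchangeability, $q_t$ is a record with probability $\mathbb EV_t/t$. Summing over $t$ gives the bound.

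**Construction.** Let $r=\lceil\log(e\rho)/(2d)\rceil$ and $m=\lceil2\log\rho\rceil$. In every simplex of every cell, call $B_k$ *heavy* if $k$ has a leader $i$ such that the coordinates $k_j$, $j\ne i$, are all congruent modulo $r$. Let the density be proportional to $\rho$ on heavy boxes and to $1$ elsewhere.

Consider a box of height at most $L$ and gap greater than $m+b$, with leader $i$. We choose the sets in Lemma A.3(i) as follows.

- For $j\ne i$, let $D_j=B_{k-me_i+be_j}$. It is $j$-beyond $B_k$ and has height $h(k)-dm-b$. So $\mu(B_k)/\mu(D_j)\lesssim\rho e^{-dm}\le\rho^{-1}$.
- If $B_k$ is heavy, let $D_i=B_{k+be_i}$. This box is also heavy, so the ratio is $\lesssim1$.
- If $B_k$ is not heavy, lower each $k_j$, $j\ne i$, by an integer in $[b,b+r)$ to make it congruent to $k_i$ modulo $r$. The resulting box $D_i$ is heavy and $i$-beyond $B_k$. The ratio is $\lesssim e^{dr}/\rho\lesssim\rho^{-1/2}$.

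Hence $X_k\lesssim1$ for the heavy boxes considered, and $X_k\lesssim\rho^{-1/2}$ for the others. Each simplex has $\lesssim L(1+L/r)^{d-1}$ heavy boxes of height at most $L$. By Lemma A.3(ii) and (iii), boxes of smaller gap or greater height contribute $O(L^{d-1})$. Therefore
$$\limsup_{T\to\infty}\frac{\mathbb E[\text{calls}]}{L^d}\lesssim\Phi\,(r^{1-d}+\rho^{-1/2})\lesssim\frac{\Phi}{\log^{d-1}(e\rho)}.\qquad∎$$

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

**Lemma A.6.** *Let $f$ and $g$ be densities of mass at most one on $P$, both bounded above and away from zero. If $f/g$ has a limit at every vertex of $P$, then $\operatorname{Rec}_f(T)-\operatorname{Rec}_g(T)=o(L^d)$.*

*Proof.* Let $\tau_f(x)$ be the first round after which $x$ lies in the hull of the queries in $P$. Then
$$\operatorname{Rec}_f(T)=\int_Pf(x)\,\mathbb E\min\{T,\tau_f(x)\}\,dx.$$

Fix $\varepsilon>0$. Choose $r>0$ and constants $\theta_v>0$ such that, for each vertex $v$, we have $\theta_vg\le f\le(1+\varepsilon)\theta_vg$ almost everywhere on $U_v=\{x\in P:\|x-v\|\le3r\}$. Define $\tau^v_f(x)\ge\tau_f(x)$ using only the queries in $U_v$.

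Let the queries arrive at the times of a unit-rate Poisson process. By Wald's identity, this does not change $\mathbb E\tau_f^v(x)$. In continuous time, the covering time decreases when the intensity increases, and is divided by $\theta$ when the intensity is multiplied by $\theta$. Thus, for almost every $x\in U_v$,
$$f(x)\,\mathbb E\tau_f(x)\le(1+\varepsilon)\,g(x)\,\mathbb E\tau^v_g(x).\tag{7}$$

Call a box *typical* if its height is at most $L-\sqrt L$ and its gap is at least $\sqrt L$. By Lemma A.3, the other boxes contribute $O(L^{d-1/2})$ records.

Let $x$ lie in a typical box $B$ with leader $i$. Let $v$ be the $i$-th vertex of its simplex, which is a vertex of $P$. The box and its neighbors lie within $O(e^{-\sqrt L})$ of $v$. We claim that, uniformly in such $x$,
$$\mathbb E\tau^v_g(x)\le\mathbb E\min\{T,\tau_g(x)\}+o(1/|B|).\tag{8}$$

Integrating (7) and (8) over the $O(L^d)$ typical boxes gives $\operatorname{Rec}_f(T)\le(1+\varepsilon)\operatorname{Rec}_g(T)+o(L^d)$. Since $\operatorname{Rec}_g(T)=O(L^d)$, letting $\varepsilon\to0$ and exchanging $f$ and $g$ proves the lemma. It remains to prove (8).

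Write $\tau=\tau_g(x)$ and $\tau^v=\tau_g^v(x)$, and put $t_1=\lceil e^{-\sqrt L/2}/|B|\rceil=o(1/|B|)$. Let $\mathcal G$ be the event that the first $t_1$ queries hit $H\cap U_v$ for every closed halfspace $H$ with $|H\cap U_v|\ge e^{2\sqrt L/3}|B|$. Since $e^{\sqrt L/6}/L\to\infty$, (T2) gives $\mathbb P(\mathcal G^c)=o(1)$.

We show that $\tau^v\le\max\{t_1,\tau\}$ on $\mathcal G$ when $T$ is large. Write $x$ as a convex combination of queries seen by round $\tau$. Replace each query $y\notin U_v$ in this combination by $x+u$, where $u=r(y-x)/\|y-x\|$. The point $x$ stays in the hull of the resulting points, and $x+2u\in U_v$.

The parallelepiped
$$S=\{x':|\lambda_j(x')-\lambda_j(x)|\le\lambda_j(x)\text{ for }j\ne i\}$$
lies in $U_v$ and is symmetric about $x$. It has volume $\asymp|B|$ and diameter $O(e^{-\sqrt L})$. By convexity, $U_v$ contains
$$x+\tfrac14(S-x)+[\tfrac12,\tfrac32]u.$$
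This set is symmetric about $x+u$. Its volume is $\gtrsim r|S|/\operatorname{diam}S$, and so exceeds $2e^{2\sqrt L/3}|B|$ for large $T$.

On $\mathcal G$, every closed halfspace containing $x+u$ therefore contains a query in $U_v$ by round $t_1$. So $x+u$ lies in the hull of those queries, which gives $\tau^v\le\max\{t_1,\tau\}$. It follows that
$$\tau^v\le t_1+\min\{T,\tau\}+\tau^v\,\mathbf 1\{\mathcal G^c\text{ or }\tau>T\}.$$

By Lemma A.1, $\tau^v$ is at most the time needed to hit all neighbors of $B$. Hence $\mathbb E(\tau^v)^2=O(|B|^{-2})$ and $\mathbb P(\tau>T)=O(1/(T|B|))=O(e^{-\sqrt L})$. The Cauchy–Schwarz inequality now gives (8). ∎

*Proof of Theorem 3.3.* On each cell $P$, apply Lemma A.6 with $g=1/|P|$. Summing (T3) over the rounds gives
$$\operatorname{Rec}_g(T)\sim\frac{F(P)}{(d+1)^{d-1}d!}L^d.\qquad∎$$

*Proof of Corollary 3.4.* The gnomonic projection maps each cell to a Euclidean polytope with the same flags, and maps spherical hulls to convex hulls. It multiplies the transported density by a continuous positive Jacobian. By Lemma A.6, this Jacobian and any constant normalization change the expected number of records by $o(L^d)$.

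The asymptotic bounds and the constructions above apply to each polytope separately. Apply the bounds to the projected cells. For the constructions, pull the unnormalized densities back to the sphere and normalize. ∎

### A.5 Proof of Theorem 3.5

**Lower Bound.** Scale the configuration of Lemma A.4 by $1/2$, so that the ball lies at the center of the cube. Let $\mu$ be uniform on the cube with probability $1/(2M^2)$, and uniform on the union of the islands otherwise. Its density ratio is at most $A_dM^{1+1/a}=A_dM^{2d/(d-1)}$ for a constant $A_d$. Take
$$M=\left\lfloor\min\{\sqrt T,(\rho/A_d)^{(d-1)/(2d)}\}\right\rfloor,$$
and suppose first that $M\ge9$.

In instance $l$, island $l$ has label 2 and the other islands have label 1. This is realized by a Voronoi partition. Place seeds 1 and 2 inside the ball, symmetrically about the boundary of $H_l$. Place any further seeds near the origin, where they do not affect the ball.

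With probability at least $1/2$, the first $M^2$ queries all come from the island component. Condition on this event. The number $n_l$ of these queries in island $l$ is then binomial, with mean $M$ and variance at most $M$.

Run the algorithm on these queries against a fictitious expert who always answers 1. An island is *touched* when the algorithm calls the expert on it or guesses a label other than 1 on it. Rank the islands by their first touch, putting untouched islands last, and let $r_l$ be the rank of island $l$.

With the same randomness, the run on instance $l$ agrees with the fictitious run until island $l$ is touched. If it is touched, the earlier touches have cost at least $(\beta-\alpha)(r_l-1)$. If it is not, all its $n_l$ queries are mislabeled. In both cases the cost is at least $\beta-\alpha$ times
$$\min\{r_l-1,n_l\}\ge r_l-1-(M-n_l)_+.$$
Averaged over $l$, the right side has expectation at least $(M-1)/2-\sqrt M/2\ge M/4$. So some instance has regret at least $(\beta-\alpha)M/8$.

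If $M<9$, it suffices to prove a regret $\gtrsim\beta-\alpha$. Take $\mu$ uniform, and compare one partition of the above form with the partition obtained by exchanging labels 1 and 2. When $q_1$ falls in the ball, any action costs at least $\beta-\alpha$ on one of the two.

**Upper Bound.** From now on, constants in $O(\cdot)$ depend only on $d$, $N$ and the rewards.

Suppose first that $\rho^{(d-1)/(2d)}>\sqrt T$. Call the expert for $\lceil\sqrt T\rceil$ rounds, and strictly separate the samples of each pair of observed labels by a hyperplane. Afterwards, guess an observed label favored by all its hyperplanes, if there is one. The errors in a cell lie in at most $N$ sets of the form cell $\cap$ halfspace, none of which contains a sample. By (T2), with probability $1-O(1/T)$ they have mass $O(L/\sqrt T)$. The regret is $O(\sqrt TL)$.

Otherwise $C\le\rho\le T^2$. Run THC with $\kappa=\lceil\rho^{(d-1)/(2d)}\rceil$.

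*Updates.* For each pair of labels, choose a unit vector $w^*_{ij}=-w^*_{ji}$ such that $w^*_{ij}\cdot(x,1)$ is nonnegative on $\mathcal C_i$ and nonpositive on $\mathcal C_j$. If a label is absent, a constant function serves.

The part of the cube where $|w^*_{ij}\cdot(x,1)|<T^{-4}$ has volume $O(T^{-4})$. With probability $1-O(1/T)$, no query falls in any of these sets. Each $W_{ij}$ then always contains the ball of radius $T^{-4}/(2\sqrt{d+1})$ around $w^*_{ij}/2$. By (T4), each update multiplies the volume of some $W_{ij}$ by at most $1-1/e$. So on this event there are at most $J=O(L)$ updates.

Let $T'$ be the minimum of $T$ and the round of update $J+1$. Rounds after $T'$ contribute $O(1)$ to the regret, so we consider only $t\le T'$. In these rounds Step 1 makes $O(L^{d+1})$ calls.

*Wrong guesses.* A wrong guess requires a round that reaches Step 3 and whose true label does not win. Each such round causes an update with conditional probability $1/\kappa$. The expected number of these rounds is therefore at most $\kappa(J+1)$.

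*Volume outside the hulls.* Extend the query sequence beyond $T$. With probability $1-O(1/T)$, in each of the first $J+1$ phases, every test box $B$ is hit within $\lceil3L/(c|B|)\rceil$ rounds of the start of the phase, though possibly after the phase has ended. Indeed, each requirement fails with conditional probability at most $T^{-3}$. Work on this event.

If $4(J+1)\le t\le T'$, some phase begins with $s\ge t/(2(J+1))$ update-free rounds before round $t$. Every label obtained in those rounds wins at its query. At most one label wins in the interior of each simplex of that phase.

By Lemma A.1, a box of that phase of height at most $L$ lies in a hull by round $t$, unless its volume is $O(L/(cs))$. The boxes of greater height have total volume $O(L^{d-1}/T)$. Hence, at round $t$,
$$\text{the volume outside all hulls is }O\big(L^{d+2}/(ct)\big).\tag{9}$$
Since $c\le1$, (9) also holds for $t<4(J+1)$.

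*Calls in Step 3.* Now let $B$ be a box in the dissection of a true cell $\mathcal C_i$. If $q_t\in B$ reaches Step 3, some halfspace containing $q_t$ misses the hull of label $i$. By Lemma A.1, this halfspace contains a neighbor of $B$. That neighbor lies in the interior of $\mathcal C_i$, so it meets no hull. By (9), $t\le t_B$ for a deterministic $t_B=O(L^{d+2}/(c|B|))$.

Draw the coins of Step 3 in advance, marking each round independently with probability $1/\kappa$. Every marked query is in its hull by the end of its round. So a Step 3 call in $B$ is a marked query outside the hull of the earlier marked queries in $B$.

Marked queries have density at most $C/\kappa$. By Lemma A.2, the expected number of such rounds up to $t_B$ is
$$O\big((C|B|t_B/\kappa)^a\big)=O\big((\rho/\kappa)^aL^{d+2}\big).$$
There are $O(L^d)$ boxes of height at most $L$. The others contribute $O((\rho/\kappa)^aL^{d-1})$, as in Lemma A.3(iii).

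Altogether,
$$R_{\rm THC}(T)=O\big(L^{d+1}+\kappa L+(\rho/\kappa)^aL^{2d+2}\big).$$
Since $\frac a{1+a}=\frac{d-1}{2d}$, our choice of $\kappa$ makes this $O(\rho^{(d-1)/(2d)}L^{2d+2})$. ∎

## B GEOMETRIC AND CONCENTRATION TOOLS

**(T1)** (Bronshtein, 1976). For $0<\delta\le1$, the nonempty compact convex subsets of $[0,1]^d$ have a $\delta$-net in Hausdorff distance whose log-cardinality is $\lesssim\delta^{-(d-1)/2}$.

**(T2)** (The $\varepsilon$-net theorem; Blumer et al., 1989). Fix a Borel set $U$ and $\varepsilon,\delta\in(0,1)$. Suppose that $n\varepsilon\ge A_d\log(2/(\varepsilon\delta))$, where $A_d$ depends only on $d$. Then, with probability at least $1-\delta$, $n$ i.i.d. points hit every set $H\cap U$ of probability at least $\varepsilon$, where $H$ ranges over halfspaces.

**(T3)** (Bárány and Buchta, 1993). If $P_n$ is the hull of $n$ independent uniform points in a $d$-polytope $P$, then
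$$\frac{\mathbb E|P\setminus P_n|}{|P|}\sim\frac{F(P)}{(d+1)^{d-1}(d-1)!}\,\frac{\log^{d-1}n}{n}.$$

**(T4)** (Grünbaum, 1960). A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
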